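# The Price of Element-Wise Optimization: A Quadratic Law for the Valley Dilemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam and its relatives update each coordinate from the history of its own partial derivative. HVAdam was built on the premise that this makes them slow in valleys that are not aligned with the axes. We determine how slow the best such optimizer is. On non-axis-aligned convex valleys with $k$ faces, a full-dimension optimizer reaches high accuracy $\epsilon$ in $O(k\log(1/\epsilon))$ steps. We prove that the optimal element-wise complexity is $k^2\log(1/\epsilon)$, up to a factor $O(\log k)$. The lower bound allows arbitrary update rules, unlimited memory and randomization. It extends to layer-wise optimizers and to optimizers that share a few finite-precision scalars per step, including HVAdam. We also show that the loss is never more than polynomial: one deterministic element-wise optimizer minimizes every Lipschitz convex function on a $d$-dimensional box in $d^{O(1)}\log^2(1/\epsilon)$ steps.

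## 1 Introduction

First-order optimizers differ in how much their coordinates know about one another. *Element-wise* optimizers, such as SGD with momentum, AdaGrad (Duchi et al. 2011) and Adam (Kingma and Ba 2015), move each coordinate using only its own partial derivatives. *Full-dimension* optimizers may combine all coordinates. They include cutting-plane methods, which minimize any Lipschitz convex function in $O(d\log(1/\epsilon))$ steps (Nemirovski and Yudin 1983). They also include bundle methods, which converge linearly on convex piecewise smooth functions with quadratic growth (Zhang and Sra 2025).

Element-wise adaptation works best on nearly axis-aligned problems (Balles and Hennig 2018). Zhang et al. (2025) call its failure on functions such as $4|x-y|+|x+y|/10$ the *valley dilemma*. They attribute it to treating the coordinates separately, and their optimizer HVAdam adds a few global inner products per step. Their evidence concerns particular update rules, which leaves three questions open.

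1. **Is the dilemma unavoidable?** A better element-wise rule might remove it.
2. **Do a few global scalars cure it?** They are the only coupling that HVAdam adds.
3. **How large can the loss be?** For general convex functions, the element-wise guarantees we know are polynomial in $1/\epsilon$, so the gap could be exponential.

Our contributions are as follows.

- We prove that every element-wise optimizer needs $\Omega(k^2\log(1/\epsilon)/\log k)$ steps on some valley with $k$ faces. Sharing $b$ bits per step only changes the denominator to $b+\log k$.
- We give an element-wise optimizer, Echo, that matches this bound up to $O(\log k)$ on non-axis-aligned valleys.
- We give an element-wise optimizer whose cost is polynomial in $d$ and $\log(1/\epsilon)$ on every Lipschitz convex function. For optimizers with two blocks, we show that the exponent of $d$ is exactly 2.

## 2 Background and Motivation

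**Notations**

- $f:\mathbb R^d\to\mathbb R$ is convex, with all subgradients in $[-1,1]^d$.
- A *step* queries a point $x\in[-2,2]^d$ and receives $g(x)\in\partial f(x)$. The selection $g$ is arbitrary but fixed.
- An *$\epsilon$-solution* is a point $\hat x\in[-2,2]^d$ with $f(\hat x)\le\min_{\|x\|_2\le1}f(x)+\epsilon$. We take $\epsilon\le1/2$ and count the output as the last query.
- A *valley with $k$ faces* is a function $f=\max_j\ell_j$ of at most $k$ affine functions, with slopes $a_j\in[-1,1]^d$. Here $g(x)$ is the slope of a face that is active at $x$.
- A valley is *$\gamma$-oblique*, for $0<\gamma\le1$, if $|a_{j,i}-a_{l,i}|\ge\gamma$ for every coordinate $i$ and all faces $j\ne l$.

Obliqueness formalizes "not aligned with the axes". The example in the introduction is oblique after scaling. More generally, suppose the slopes have norm at most 1 and pairwise distance at least $\Delta$. By a union bound, a uniformly random rotation makes the valley $\Delta/(10k^2d^{3/2})$-oblique with probability at least $0.9$.

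### 2.1 Element-Wise and Split Optimizers

An optimizer is *element-wise* if coordinate $i$ of each query is a function of $i$, a random seed, and the earlier values of $g_i$. It knows the problem parameters but sees no function values. A *two-block* optimizer is defined in the same way, with two sets of coordinates in place of single coordinates. We count steps and place no limit on memory or computation.

For a set $S$ of coordinates, an optimizer is *$(S,b)$-split* if the $S$-part of each query depends only on the seed, the $S$-parts of earlier gradients, and $b$ shared bits per earlier step. The shared bits and the remaining coordinates may depend on the entire history, including function values.

Element-wise optimizers are $(S,0)$-split for every $S$. Layer-wise optimizers such as Shampoo (Gupta et al. 2018) are $(S,0)$-split whenever $S$ is a union of layers. HVAdam, with its global scalars stored in $w$-bit words, is $(S,O(w))$-split for every $S$.

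### 2.2 Problems and Motivation

Coordinates that exchange no messages still interact, because moving one can change the partial derivative of another. The loss landscape is therefore a communication channel. Our upper bounds use this channel, and our lower bound limits its capacity.

Related information constraints define uncoupled dynamics in games (Hart and Mas-Colell 2003; Babichenko 2012). Signalling through actions is used in multiplayer bandits (Boursier and Perchet 2019), and channels that compute sums are studied by Nazer and Gastpar (2007). In these last two settings the channel is known in advance. Here it must be discovered, and it may be one-way or absent.

Tsitsiklis and Luo (1987) study communication when the objective is divided among processors. Chen et al. (2017) divide the coordinates and bound the number of rounds for a restricted family of updates. The work closest to our lower bound concerns memory. Marsden et al. (2022) hide a Nemirovski chain in the kernel of a random matrix and count the information in independent kernel vectors. Blanchard et al. (2023) choose the chain adaptively. We borrow both ideas, and add walls that force one set of coordinates to copy another through a narrow channel. We know of no earlier separation that covers all element-wise optimizers.

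## 3 Echo

**Algorithm 1: Echo on an oblique valley**

1. Find two points that return different faces.
2. Bisect along a randomly shifted line to locate a boundary between faces.
3. Run the center-of-gravity method in the span of the observed slopes.
4. When a new face appears, compute the inner products of its slope with all observed slopes by querying near the boundary.

**Inner products from the valley.** On an oblique valley, every coordinate can tell whether two queries returned the same face. Each also knows its own entry $n_i$ of the difference of the two slopes at the boundary. Suppose coordinate $i$ holds a number $w_i$ and moves by a small multiple of $w_i/n_i$. The side of the boundary on which the query lands then reveals the sign of $\sum_iw_i$ to every coordinate. Binary search gives the sum.

**Algorithm 2: Echo on a general convex function**

Repeat for $d^2$ epochs:

1. Form the directed graph of influences observed so far.
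2. Let its strongly connected components optimize one after another, upstream first. Each communicates internally by replaying earlier queries.
3. Combine the components' certificates of optimality into test points, and look for new influences there.

**Certificates from separate components.** At a kink, a point can be optimal for each component without being optimal overall, as in the valley dilemma. The components must check their certificates jointly without knowing one another's weights. We construct $O(d^3)$ test points that suffice. Upstream components work at much finer scales, so their tests barely disturb those downstream. Each epoch then either produces a solution or reveals a new influence.

## 4 Complexity Guarantees

**Theorem 1 (lower bound).** *There are absolute constants $c>0$ and $k_0$ such that the following holds. Let $k\ge k_0$, and let $S$ and its complement each contain at least $k$ coordinates. Suppose an $(S,b)$-split optimizer finds an $\epsilon$-solution in $T$ steps on every $(\epsilon^3/d)$-oblique valley with $k$ faces, under either assumption:*

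- *(a) it is deterministic and $\epsilon\le k^{-24}$;*
- *(b) it is randomized, succeeds with probability at least $2/3$, and $\epsilon\le k^{-10k}$.*

*Then*
$$T\ge c\,\frac{k^2\log(1/\epsilon)}{b+\log k}.$$

**Theorem 2 (oblique valleys).** *A randomized element-wise optimizer finds an $\epsilon$-solution of every $\gamma$-oblique valley with $k$ faces, with probability at least $0.9$, in*
$$O\!\left(k^2\log\frac{dk}{\gamma\epsilon}\right)$$
*steps. All coordinates run the same rule, and each uses one private random number. A full-dimension optimizer needs only $O(k\log(d/\epsilon))$ steps.*

Fix $k\ge k_0$ and $d\ge2k$, let $\gamma=\epsilon^3/d$, and let $\epsilon\to0$. By the two theorems, each digit of accuracy costs the best element-wise optimizer between $\Omega(k^2/\log k)$ and $O(k^2)$ steps. It costs a full-dimension optimizer $O(k)$ steps.

**Theorem 3 (all convex functions).** *There are deterministic optimizers that, for every $f$ and $g$ as in Section 2, return $\hat x\in[-1,1]^d$ with $f(\hat x)\le\min_{[-1,1]^d}f+\epsilon$, as follows:*

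- *(a) an element-wise optimizer using $d^{O(1)}\log^2(1/\epsilon)$ steps;*
- *(b) for any partition into two blocks, a two-block optimizer using $O(d^2\log^2(d/\epsilon))$ steps.*

For two equal blocks, Theorem 1 with $k=d/2$ shows that (b) is optimal up to factors logarithmic in $d/\epsilon$. The proofs are in the appendix.

## 5 Conclusion

On oblique valleys, treating coordinates separately squares the dependence on the number of faces, and sharing $O(\log k)$ bits per step does not repair this. The dependence on accuracy remains polylogarithmic on every Lipschitz convex function.

Echo establishes complexity bounds and is not meant for training. It needs reproducible gradients, high precision and substantial computation per coordinate. The lower bound uses nonsmooth functions, and its randomized form requires exponentially small $\epsilon$. We have not optimized the exponent in Theorem 3(a), for which our count gives 21. Whether it can be reduced to 2 remains open.

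# Appendix

Auxiliary symbols are local to each section.

## A Cutting Planes with Certificates

We use a standard form of accuracy certificate (Nemirovski et al. 2010).

**Lemma A.1.** *Let $Y\subset\mathbb R^m$ be a convex body. For $s=1,\dots,N$, let $y_s$ be the centroid of*
$$\{y\in Y:\langle v_r,y-y_r\rangle\le0\text{ for all }r<s\},$$
*where each $v_s$ is any vector with $\langle v_s,y-y'\rangle\le D$ for all $y,y'\in Y$. Let $0<\rho<D$ and $N\ge3m\log(D/\rho)$. Then there is a probability vector $\lambda$, with at most $m+2$ nonzero entries, such that*
$$\sum_s\lambda_s\langle v_s,y_s-y\rangle\le\rho\qquad\text{for all }y\in Y.$$

***Proof:*** Suppose some $y\in Y$ has $\langle v_s,y_s-y\rangle>\rho$ for all $s$. Then every $v_s$ is nonzero, and $y+(\rho/D)(Y-y)$ survives every cut. A halfspace bounded by a hyperplane through the centroid contains at most a $1-1/e$ fraction of a convex body (Grünbaum 1960). Hence $(\rho/D)^m\le(1-1/e)^N$, which is false. The minimax theorem now gives $\lambda$, and Carathéodory's theorem in $\mathbb R^{m+1}$ reduces its support. ∎

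## B Lower Bound Analysis (Theorem 1)

### B.1 The Valleys

Put $m=\lfloor k/12\rfloor$, $n=4m$ and $\kappa=\sqrt\epsilon$. Let $x$ denote $n$ coordinates outside $S$, and let $y$ denote $n$ coordinates in $S$. Let $\mathcal A_0$ be the set of $m\times n$ matrices whose rows have $\ell_1$ norm at most $2n$. For large $k$, its standard Gaussian measure is at least $0.9$. For $A\in\mathcal A_0$, define
$$W(x,y)=\max\Big\{\|x-y\|_\infty,\ \frac{\|Ax\|_\infty}{2n}\Big\},\qquad f_0=\max\{W(x,y)-\kappa,\ \kappa\,\phi(x)\}.$$
The *chain* $\phi$ will be a maximum of at most $2m$ affine functions. Each has slope of norm at most 1 and is bounded by $n$ in absolute value on $[-2,2]^n$. Thus $f_0$ has at most $12m\le k$ faces, which we number in a fixed order starting from 0.

Let $\gamma=\epsilon^3/d$. Round every entry of the slope of face $j$ to a nearest point of $[-1,1]\cap\gamma(j+k\mathbb Z)$, breaking ties by a fixed rule. The resulting valley $f$ is $\gamma$-oblique. Each face changes by at most $2dk\gamma\le\epsilon^2$ on $[-2,2]^d$. The oracle returns the lowest-numbered active face.

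Call a query *open* if $W\le(n+2)\kappa$. At any other query no face of the chain is active, and $f>n\kappa$. Both constructions below have $\min_{\|\cdot\|_2\le1}f\le\epsilon^2$, so every $\epsilon$-solution is open.

**Lemma B.1.** *Fix the seed and let $\epsilon\le k^{-24}$. Suppose that for every $A$ in a subset of $\mathcal A_0$ of Gaussian measure at least $1/4$, there is a chain for which the run contains open queries with $x$-parts $p_0,\dots,p_m$ satisfying*
$$\operatorname{vol}(p_1-p_0,\dots,p_m-p_0)\ge\epsilon^{m/4},\tag{1}$$
*where $\operatorname{vol}$ is the volume of the parallelepiped. Then $(2^{b+1}k)^T\epsilon^{m^2/8}\ge1/4$.*

***Proof:*** Fix one such run for each $A$. The volume in (1) does not depend on the order of the points, so list them in order of time. Label $A$ by the returned face numbers, the shared bits, and the set of times of these queries. There are at most $(2^{b+1}k)^T$ labels.

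The $S$-part of each slope depends only on its face number, and not on $A$ or $\phi$. The label therefore determines the $y$-part of every query.

Fix a label and one matrix carrying it, with points $p_l$. Let $A'$ carry the same label, with points $p_l'$. Both runs are open at the same times and have the same $y$-parts, so $\|p_l-p_l'\|_\infty\le2(n+2)\kappa$. It follows that $\|A'p_l\|_\infty\le6n(n+2)\kappa$, and hence
$$\|A'(p_l-p_0)\|_\infty\le\xi:=12n(n+2)\kappa\qquad(1\le l\le m).$$
For a standard Gaussian row, the $m$ inner products with the vectors $p_l-p_0$ have joint density at most $(2\pi)^{-m/2}\epsilon^{-m/4}$, by (1). They all lie in $[-\xi,\xi]$ with probability at most
$$(\xi\epsilon^{-1/4})^m\le(k^3\epsilon^{1/4})^m\le\epsilon^{m/8}.$$
The $m$ rows are independent. So the matrices with a given label lie in a set of measure at most $\epsilon^{m^2/8}$. Summing over labels proves the claim. ∎

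Taking logarithms gives the bound of Theorem 1. It remains to produce the points in (1).

### B.2 Deterministic Optimizers

Fix $A\in\mathcal A_0$ and put $\nu=\epsilon^{1/4}$. Take
$$\phi(x)=\max_{0\le j\le m}\big(\langle v_j,x\rangle-3j\nu\big),$$
with orthonormal $v_j\in\ker A$ chosen during the run.

Choose $v_0$ arbitrarily. *Record* the $x$-part of an open query if its distance from the span of the previously recorded points exceeds $\nu$. When the $r$-th point is recorded, with $r\le m$, choose $v_r$ orthogonal to all recorded points. This is possible because there are at most $3m<n$ linear constraints in total. Answer each query using the faces chosen so far. If the run ends before all $v_j$ are chosen, choose the rest orthogonal to all recorded points.

We check that the answers agree with the final function. Queries that are not open do not involve the chain. Consider an open query answered when $r\le m$ points have been recorded, possibly including itself. It satisfies $|\langle v_j,x\rangle|\le\nu$ for all $j\ge r$. Before rounding, chain face $r$ therefore exceeds every later chain face by at least $\kappa\nu>2\epsilon^2$. So no later face is active, even after rounding.

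Such a query also has $f\ge-\kappa\nu(3m+1)-\epsilon^2$. On the other hand, the unit vector with $x=y=-\sum_jv_j/\sqrt{2m+2}$ has $f\le-\kappa/\sqrt{2m+2}+\epsilon^2$. Since $\nu\le k^{-6}$, these values differ by more than $\epsilon$.

A successful run must therefore record $m+1$ points. Each is farther than $\nu$ from the affine hull of its predecessors, which gives (1). This proves part (a). ∎

### B.3 Randomized Optimizers

We may assume $T\le k^2\log(1/\epsilon)$. Put $\theta=\epsilon^{1/(4m)}$, so that $\theta\le k^{-30}$. Choose orthonormal $v_1,\dots,v_m\in\ker A$ measurably in $A$. Let $c_1,\dots,c_m$ be independent and uniform on $[0,1/n]$, and set
$$e_j(x)=\langle v_j,x\rangle-c_j,\qquad\phi(x)=\max_{1\le j\le m}\theta^j|e_j(x)|.$$
We call the two faces $\pm\kappa\theta^je_j$ *level $j$*. The point $x=y=\sum_jc_jv_j$ lies in the unit ball and has $f\le\epsilon^2$.

Fix $A$ and the seed. Consider the queries up to and including the first that returns level $j$, or all queries if there is none. They coincide with the queries of the run in which level $j$ is deleted, and that run is independent of $c_j$. So all of them satisfy
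$$|e_j|\ge\theta^{1/3},\tag{2}$$
except with probability $2nT\theta^{1/3}$. Summed over $j$, the failure probability is at most $k^5\theta^{1/3}\log(1/\theta)\le0.01$.

Suppose (2) holds for all $j$ and the output, with $x$-part $p_0$, is an $\epsilon$-solution. Then $\kappa\theta^j|e_j(p_0)|\le3\epsilon$, so $|e_j(p_0)|\le3\theta^m$ for all $j$. By (2), every level was returned before the output.

Let $p_l$ be the $x$-part of the first query returning level $l$. This query is open. Since level $l$ is active there, $|e_j(p_l)|\le2n\theta^{l-j}$ for $j<l$. The matrix $M_{jl}=\langle v_j,p_l-p_0\rangle$ therefore satisfies
$$|M_{ll}|\ge\tfrac12\theta^{1/3},\qquad|M_{jl}|\le3n\theta^{l-j}\ \ (j<l),\qquad|M_{jl}|\le3n\ \ (j>l).$$
Multiplying entry $(j,l)$ by $\theta^{(j-l)/2}$ preserves the determinant and makes every off-diagonal entry at most $3n\theta^{1/2}$ in absolute value. By Gershgorin's theorem, every eigenvalue has modulus at least $\theta^{1/3}/4$. Since the $v_j$ are orthonormal, the volume in (1) is at least
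$$|\det M|\ge(\theta^{1/3}/4)^m\ge\epsilon^{m/4}.$$

For each $A\in\mathcal A_0$, this happens with probability at least $2/3-0.01$ over the seed and the $c_j$. By averaging, some fixed seed and offsets satisfy the hypothesis of Lemma B.1. This proves part (b). ∎

## C Convergence Analysis on Oblique Valleys (Theorem 2)

By obliqueness, all coordinates agree on whether two queries returned the same face. They can therefore branch on this information together.

**Lemma C.1.** *Let $0<\delta\le1$. An element-wise procedure of $O(\log(dk/(\gamma\delta)))$ steps either finds a minimizer of $f$ on $[-1,1]^d$ or, with probability at least $0.9$, achieves the following. Whenever each coordinate later holds a number $w_i\in[-1,1]$, all coordinates can obtain the same estimate of $\sum_iw_i$, with error at most $\delta$, in $O(\log(2d/\delta))$ steps.*

***Proof:*** Put $\rho=\gamma/(320dk^3)$ and $\omega=\delta\rho\gamma/(24d)$.

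*First, find a segment that crosses a boundary.* Query $0$, obtaining a slope $a$, and then query $-\operatorname{sign}(a)$. If the same face is returned, the second point minimizes $f$ on $[-1,1]^d$. Otherwise bisect, keeping different faces at the two ends, until the ends are within $\omega$ in $\ell_1$ norm. Let $p$ be one end, and let $s$ be the sign vector of the difference of the two slopes. Draw $\xi$ uniformly from $[-\gamma/16,\gamma/16]^d$.

At $p+\xi$, both faces are within $2\omega+d\gamma/8<d\gamma/4$ of $f$. Their derivatives in direction $s$ differ by at least $d\gamma$. If $f$ were affine between $p+\xi-s/2$ and $p+\xi+s/2$, both derivatives would differ from that of $f$ by less than $d\gamma/2$, a contradiction. So the face $j$ returned at $x^\circ=p+\xi-s/2$ is not active at $x^\circ+s$.

*Second, show that the boundary is locally flat.* For faces $h,l$ with $\langle a_l-a_h,s\rangle>0$, define
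$$\theta_{hl}(x)=\frac{\ell_h(x)-\ell_l(x)}{\langle a_l-a_h,s\rangle}.$$
This is the value of $t$ at which face $l$ overtakes face $h$ on the line $x+ts$. There are at most $2k^3$ affine functions of the forms $\ell_h-\ell_l$ and $\theta_{hl}-\theta_{hl'}$, and none depends on $\xi$.

Let $Q=x^\circ+[-\rho,\rho]^d$. A nonconstant affine function has a zero in $Q$ with probability at most $16\rho d/\gamma$. To see this, condition on all entries of $\xi$ except the one whose coefficient is largest in absolute value. Hence, with probability at least $0.9$, all these functions have constant sign on $Q$.

On this event, $j$ is the only active face on $Q$, and $\theta=\min_l\theta_{jl}$ is affine on $Q$. For $x\in Q$, face $j$ is the only active face at $x+ts$ when $0\le t<\theta(x)$. It is inactive when $t>\theta(x)$.

*Third, compare a sum with zero.* Bisection finds $\hat t\in[\theta(x^\circ),\theta(x^\circ)+\omega]$ such that $x^\circ+\hat ts$ returns a face $l\ne j$. Put $n=a_l-a_j$. Then $0<\langle n,s\rangle\le2d$ and $\theta(x^\circ)\le\theta_{jl}(x^\circ)\le\hat t$.

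The affine function $\theta_{jl}-\theta$ is nonnegative on $Q$ and at most $\omega$ at its center, so it is at most $2\omega$ on $Q$. Thus, for $\|\Delta\|_\infty\le\rho$,
$$-3\omega\le\theta(x^\circ+\Delta)-\hat t+\frac{\langle n,\Delta\rangle}{\langle n,s\rangle}\le0.$$
Query $x^\circ+\hat ts+\Delta$ with $\Delta_i=\rho\gamma w_i/n_i$. This point lies in $[-2,2]^d$. If face $j$ is returned, then $\sum_iw_i\le0$. Otherwise $\sum_iw_i\ge-6d\omega/(\rho\gamma)=-\delta/4$. Applying this comparison to the numbers $(w_i-c)/2$ and bisecting over $c\in[-1,1]$ proves the lemma. ∎

***Proof of Theorem 2:*** Put $\sigma=\epsilon/4$ and apply Lemma C.1 with $\delta=\sigma^2/k$. Number the faces in the order in which the following run finds them. When a face first appears, estimate the inner products of its slope with itself and with all earlier slopes.

Let $G$ be the true Gram matrix, and let $\Gamma$ be the estimated one plus $2\sigma^2I$. Then
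$$G+\sigma^2I\preceq\Gamma\preceq G+3\sigma^2I.$$
Incremental Cholesky factorization gives vectors $\tilde a_j\in\mathbb R^k$, supported on the first $j$ coordinates, whose Gram matrix is $\Gamma$. Every coordinate knows them.

Run Lemma A.1 on the unit ball of $\mathbb R^k$ with accuracy $\sigma$. By symmetry, each centroid $z_s$ is a combination $\sum_jc_j\tilde a_j$ of the vectors found so far. Query $x_s=\sum_jc_ja_j$, which can be formed coordinate by coordinate. If face $j(s)$ is returned, cut with $\tilde a_{j(s)}$.

Since $c^\top\Gamma c\le1$, we have $\|x_s\|_2\le1$ and $\|c\|_2\le1/\sigma$. Padding $c$ with zeros gives
$$|\langle a_{j(s)},x_s\rangle-\langle\tilde a_{j(s)},z_s\rangle|\le\|(G-\Gamma)c\|_2\le3\sigma.$$
Let $\lambda$ be the certificate and output $\hat x=\sum_s\lambda_sx_s$. For $\|x\|_2\le1$, convexity and $G\preceq\Gamma$ give
$$f(\hat x)-f(x)\le\sum_s\lambda_s\langle a_{j(s)},x_s-x\rangle\le3\sigma+\sum_s\lambda_s\langle\tilde a_{j(s)},z_s\rangle+\Big\|\sum_s\lambda_s\tilde a_{j(s)}\Big\|_2\le4\sigma.$$
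There are $O(k\log(d/\epsilon))$ cuts and at most $k^2$ sums, which gives the element-wise bound. A full-dimension optimizer computes the sums directly. ∎

## D Convergence Analysis in the General Convex Case (Theorem 3(a))

Let $\eta=2^{1-M}$ be the largest power of two not exceeding $\epsilon/(7d)$, and put $q=\eta^2/(24d)$. Note that $f$ is 1-Lipschitz in $\ell_1$ norm. Every stage below is padded to a length that depends only on $d$, $\epsilon$ and the epoch number, so the coordinates stay synchronized.

### D.1 Sharing by Replay

A *probe for $j$* is a pair of queries that differ at most in coordinate $j$, where the schedule specifies $j$. Probes are created in Section D.4. The *influence graph* has an edge $j\to i$ if $g_i$ took different values at the two queries of some probe for $j$ in an earlier epoch. Coordinate $i$ knows its incoming edges.

To replay a probe for $j$, all other coordinates repeat their old values, while $j$ selects one of its two old values according to a bit. Any coordinate that observed a difference on this probe learns the bit. Replaying all probes therefore sends one bit along every edge.

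Let $\operatorname{Anc}(i)$ consist of $i$ and all coordinates with a directed path to $i$. If every coordinate forwards its table of known messages $d$ times, each $i$ receives the messages of all of $\operatorname{Anc}(i)$. We call this *sharing*.

Each epoch starts by sharing the lists of incoming edges. Coordinate $i$ then knows $\operatorname{Anc}(i)$ and its strongly connected component $C$. The component takes turn number
$$r=d\,(|\operatorname{Anc}(i)|-1)+\min C\in\{1,\dots,d^2\}.$$
Different components have different turns, and no member of $\operatorname{Anc}(i)$ has a later turn than $i$.

During the turn of $C$, except when sharing, earlier components stay at their *anchors*, defined below, and later components stay at $0$. Write $\varphi$ for the resulting function on $X=[-1,1]^C$, and $g_C(u)$ for the $C$-part of the returned subgradient when $C$ plays $u$.

### D.2 Stable Gradients

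We use nested scales, in the spirit of lexicographic differentiation (Nesterov 2005):
$$\sigma(r,j)=q^{(d+1)(d^2-r)+j}\qquad(0\le j\le d).$$
In particular, $\sigma(r-1,0)=q\,\sigma(r,d)$.

**Lemma D.1.** *Given $y\in X$, the component with turn $r$ can find, in $O(dM)$ steps, a point $u\in X$ with $\|u-y\|_\infty\le\sigma(r,1)$ and the following property. If every coordinate with turn $r'<r$ moves from its anchor by at most $3\sigma(r',0)$, then each entry of $g_C(u)$ changes by at most $3\eta$.*

***Proof:*** Start at $y$ and process $j\in C$ in increasing order. Coordinate $j$ takes an interval of length $\sigma=\sigma(r,j)$ in $[-1,1]$ containing $y_j$. Along it, $g_j$ is nondecreasing and increases by at most 2. Bisect $M$ times, keeping the half with the smaller increase, and let $u_j$ be the final midpoint.

Let $p\in\mathbb R^d$ be the full point at this moment, and put $\alpha=\sigma\eta/4$. With $e_j$ the $j$-th basis vector, we have $g_j(p+\alpha e_j)-g_j(p-\alpha e_j)\le\eta$. If $\|x-p\|_1\le3dq\sigma$, then
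$$g_j(x)\le\frac{f(x+\alpha e_j)-f(x)}{\alpha}\le\frac{f(p+\alpha e_j)-f(p)+6dq\sigma}{\alpha}\le g_j(p+\alpha e_j)+\eta.$$
Similarly, $g_j(x)\ge g_j(p-\alpha e_j)-\eta$. So $g_j$ varies by at most $3\eta$ on this neighborhood of $p$. The later moves within $C$ and the moves in the statement are at most $3q\sigma$ per coordinate, so they stay in the neighborhood. ∎

### D.3 The Turn of a Component

Put $\beta=\sigma(r,0)$. Given a box $Y\subset X$, the component runs Lemma A.1 with accuracy $dq\beta$. It replaces each centroid $y_s$ by the point $u_s$ of Lemma D.1. It then shares $g_C(u_s)$, rounded to within $q\beta$ per entry, and cuts with the rounded vector. All members obtain the same weights $\lambda$. Accounting for the displacement and the rounding,
$$R(x):=\sum_s\lambda_s\langle g_C(u_s),u_s-x\rangle\le\rho:=4dq\beta\qquad(x\in Y).$$

The component does this twice. The first run uses $Y=X$ and defines the anchor $c=\sum_s\lambda_su_s$. By convexity, $\varphi(c)\le\min_X\varphi+\rho$.

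The second run uses $Y=c+\beta(X-c)$. Since $Y$ is a translate of $\beta X$, each member needs only its own entry of $c$. From now on, $u_s$, $\lambda$ and $R$ refer to the second run. We have
$$R(c)\ge\sum_s\lambda_s\varphi(u_s)-\varphi(c)\ge-\rho.$$
As $R$ is affine, every $x\in X$ satisfies
$$\beta R(x)=R(c+\beta(x-c))-(1-\beta)R(c)\le2\rho.$$
Consequently,
$$R(x)\le8dq\le\eta\quad\text{for all }x\in X,\qquad\|u_s-c\|_\infty\le3\beta.\tag{3}$$

### D.4 Joint Tests

Put $H=d+2$. By Lemma A.1 and padding, each component has points $u_1,\dots,u_H$ and weights $\lambda_1,\dots,\lambda_H$, with $\lambda_1\ge1/H$.

**Lemma D.2.** *The components can form $O(d^3)$ test points, each component using only its own data, with the following property. Under some probability distribution on the test points, every component plays its point $u_s$ with probability exactly $\lambda_s$.*

***Proof:*** Let $N=dH^2$. For $s\ge2$, each component sets
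$$n_s=\Big\lfloor\frac{N\lambda_s}{1-1/H}\Big\rfloor,\qquad\nu_s=\lambda_s-\Big(1-\frac1H\Big)\frac{n_s}{N}\in\Big[0,\frac1N\Big].$$
It also sets $n_1=N-\sum_{s\ge2}n_s$, which is nonnegative because $\lambda_1\ge1/H$.

In the first $N$ tests, each component runs through a list containing $n_s$ copies of $u_s$. There is one further test for each pair $(j,s)$ with $j\le d$ and $s\le H$. In it, the component with least element $j$, if there is one, plays $u_s$, and every other component plays its own $u_1$.

Give each of the first $N$ tests probability $(1-1/H)/N$. For each component $C$ and each $s\ge2$, give test $(\min C,s)$ that component's value $\nu_s$. These values total at most $dH/N=1/H$. Assign the remaining probability to a test in which every component plays $u_1$. The marginals are correct for $s\ge2$, and hence also for $s=1$. ∎

The distribution is used only in the analysis.

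For each test point $z$, the optimizer starts by querying $0$. It then runs through all pairs $(r,j)$ in lexicographic order. If $j$ has turn $r$, it switches from $0$ to $z_j$. A query is made after every pair. Consecutive queries form the new probes.

### D.5 Correctness and Cost

The output of an epoch is the point $\hat x$ whose $C$-part is $\sum_s\lambda_su_s$. The output and the tests of an epoch depend on earlier epochs only through the sets $\operatorname{Anc}(i)$. Thus, once an epoch leaves these sets unchanged, all later epochs do too. They can grow at most $d(d-1)$ times, so epoch $d^2$ leaves them unchanged.

Consider a test $z$ of this epoch and a component $C$ that plays $u_s$ in it. Just after all of $C$ has switched, earlier components are at their test values and later components are at $0$. By (3) and Lemma D.1, the $C$-part of the gradient is then within $3\eta$ of $g_C(u_s)$ in every entry.

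The remaining switches are made by coordinates with later turns, which are not ancestors of $C$. They do not change the $C$-part of the gradient, since otherwise some $\operatorname{Anc}(i)$ would grow.

Draw $z$ as in Lemma D.2, so that $\mathbb Ez=\hat x$. For every $x\in[-1,1]^d$,
$$f(\hat x)-f(x)\le\mathbb E\langle g(z),z-x\rangle\le\sum_CR_C(x_C)+6d\eta\le7d\eta\le\epsilon,$$
where $R_C$ is the function in (3) for component $C$.

For the cost, put $\Lambda=\log(d/\epsilon)$. There are $O(d^8)$ probes in total, and each message has $O(d^3\Lambda)$ bits. One sharing forwards $d$ messages $d$ times, so it takes $O(d^{13}\Lambda)$ steps. There are $d^2$ epochs, $d^2$ turns per epoch and $O(d^4\Lambda)$ cuts per turn. Sharing dominates all other work, and the total is $O(d^{21}\Lambda^2)$ steps. ∎

## E Convergence Analysis for Two Blocks (Theorem 3(b))

Call the blocks $X$ and $Y$. Put $F=f+\frac{\epsilon}{2d}\|\cdot\|_2^2$, and write $(G_X,G_Y)$ for its subgradient, of which each block can compute its own part. Let $z^*$ minimize $F$ on $[-1,1]^d$, so that $f(z^*)\le\min_{[-1,1]^d}f+\epsilon/2$. We use Lemma A.1 with $\rho=\epsilon^3/(48d^2)$ and $N=O(d\Lambda)$, where $\Lambda=\log(d/\epsilon)$.

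An *attempt led by $X$* has four stages.

1. Block $X$ runs the lemma while $Y$ plays $0$, obtaining points $x_s$ and weights $\lambda$. It rounds $\lambda$ to a probability vector with $O(\Lambda)$ bits per entry, keeping the certificate bound at most $2\rho$.
2. Block $Y$ runs the lemma while $X$ plays $x_1$, obtaining points $y_r$ and weights $\mu$. All pairs $(x_s,y_r)$ are then queried.
3. Block $X$ signals the bits of $\lambda$. For a one it plays $x_1,\dots,x_N$, and for a zero it plays $x_1$ for $N$ steps. If $G_Y(x_s,y_r)$ depends on $s$ for some $r$, block $Y$ waits at that $y_r$ and decodes $\lambda$.
4. Block $X$ cycles through its points $N$ times. If $Y$ decoded $\lambda$, it reruns the lemma with the vectors $\sum_s\lambda_sG_Y(x_s,\cdot)$, replacing its points and weights. Otherwise it replays its old points, one per cycle.

In either case, $\mu$ is a certificate for the vectors $\sum_s\lambda_sG_Y(x_s,y_r)$. The attempt *succeeds* if $G_X(x_s,y_r)=G_X(x_s,0)$ for all pairs in stage 4. In that case, averaging under $\lambda\otimes\mu$ shows that the mean point has $F-F(z^*)\le3\rho$. By strong convexity, it lies within $\sqrt{6\rho d/\epsilon}$ of $z^*$.

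If the attempt fails, $X$ knows it, and has a point $x_s$ at which it can distinguish some $y_r$ from $0$. By waiting there, it can decode one bit from $Y$ every $N$ steps, with $Y$ either cycling through its points or staying at $0$.

Run one attempt led by each block. Each block then signals, in the manner just described, whether the attempt it led failed and, if so, the distinguishing index. A block whose own attempt failed decodes this message.

If both attempts failed, both blocks learn this, and each now knows a point that the other can distinguish from $0$. They can therefore exchange one bit per step. They run Lemma A.1 jointly on $[-1,1]^d$, exchanging gradients rounded to $O(\Lambda)$ bits per entry, and output the weighted mean. This takes $O(Nd\Lambda)$ steps and gives accuracy $\epsilon$.

Otherwise, a block whose attempt succeeded outputs its mean from that attempt. A block whose attempt failed outputs its mean from the other attempt, which succeeded. The combined point lies within $\sqrt{12\rho d/\epsilon}$ of $z^*$. Since $f$ is $\sqrt d$-Lipschitz, its value exceeds $f(z^*)$ by at most $\epsilon/2$.

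The total cost is $O(N^2+Nd\Lambda)=O(d^2\Lambda^2)$ apart from stage 3. In that stage it suffices to send the $O(d)$ nonzero weights and their indices, which take $O(d\Lambda)$ bits. Block $X$ may also discard its zero-weight points after stage 1, renumbering and padding the rest to a list of length $d+2$. Each bit then takes $O(d)$ steps, so stage 3 costs $O(d^2\Lambda)$. ∎
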